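# The Asymptotic Capacity of Many Parallel Band Limited Channels under a Joint Peak Limit

Claude

*Autonomous unpublished manuscript*

**Abstract:** We consider $d$ identical, parallel, complex Gaussian channels whose inputs are strictly band-limited and whose total power is bounded at every instant. For $d=1$ this is the band-pass form of Shannon's Peak-Power Limited (PPL) channel. Let $\rho$ be the peak Signal to Noise Ratio (SNR) per channel. When $d\to\infty$ and $\rho=o(d)$, we show that the total capacity is $d\log(1+\rho)-\Delta(\rho)+o(1)$ nats per Nyquist interval, where

$$\Delta(\rho)=\log\frac{(1+\rho)^2}{1+2\rho}-\frac{\rho^2}{(1+\rho)^2}.$$

Limiting only the Nyquist samples costs $\Delta(\rho)/2+o(1)$, so the classical upper bound captures half of the true penalty. For every $d$ and $\rho$, the capacity is within an absolute constant of $d\log(1+\rho)-\log(1+\min\{\rho,d\})$. The main tool is an exact formula for the measure of the band-limited vector signals with a constant envelope. It also gives power efficiencies of at least $1/4$ and $0.152$ for the scalar band-pass and low-pass channels, proving both conjectures of Peleg and Shamai. The exact scalar capacity remains open.

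**Keywords:** peak power; capacity; band limited; vector Gaussian channel; paraunitary; entropy

## 1 Introduction

Shannon [1] asked for the capacity of a band-limited Gaussian channel whose input obeys a power limit at all times. The difficulty is that the band limit is a condition in frequency, while the peak limit is a continuum of conditions in time.

The standard upper bound keeps the peak limit only at the Nyquist samples [1], [2]. This gives the memoryless channel of Smith [5], whose vector version is studied in [6], [7]. Lower bounds are usually stated as a power efficiency $\gamma$ multiplying the SNR. Independent symbols with optimized pulses achieve $\gamma=0.0447$ for low-pass signals [3] and $0.0284$ for band-pass signals [2].

Peleg and Shamai [4] estimated the volume of the set of admissible signals by replacing each Nyquist interval with a fitted number, about $2.8$, of independent samples. They conjectured the lower bounds $0.15$ and $0.245$, and suggested sampling above the Nyquist rate as a way to sharpen the upper bound. This raises a basic question: how many constraints per Nyquist interval does the peak limit effectively impose, and what does each cost?

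We answer it for many identical parallel channels, such as orthogonal antenna or fiber modes, sharing one instantaneous power budget. Put $r=\rho/(1+\rho)$. The instantaneous power has two real degrees of freedom per Nyquist interval. Freezing one at the input multiplies its variance at the output by $1-r^2$. The relative entropy of $\mathcal N(0,1-r^2)$ from $\mathcal N(0,1)$ is $\Delta(\rho)/2$. Theorem 2 shows that this count is exact when $d\to\infty$ and $\rho=o(d)$. To our knowledge, the penalty has not previously been determined at a fixed SNR for any peak-limited, strictly band-limited channel.

A central limit theorem does not give this result. Our blocks must be much longer than $d$ to make the guard overhead negligible, so the number of constraints far exceeds the number of summands. Nor can a Gaussian input simply be backed off: a relative back-off of $d^{-1/2}$ costs order $\sqrt d$ nats. We need band-limited signals whose envelope is almost exactly constant.

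We obtain them from the degree-one factorization of lossless filters [9], whose Jacobian we compute. Related exact computations for polynomials appear in [10]–[12]. Completing a bounded signal to a vector of constant power goes back to Golay [16]. Combined with our formula, it gives an explicit bound for every $d$ (Theorem 3) and both conjectures of [4] (Theorems 3 and 4). For a single sample, it is known that a spherical input has an output within bounded relative entropy of the Gaussian [8]; our contribution is the band-limited case.

Notation: Logarithms are natural. Differential entropy is $h$, relative entropy is $D(\cdot\|\cdot)$, and $\oint$ is the average over the unit circle. Complex Gaussian vectors are circularly symmetric. Matrices carry the Hilbert–Schmidt norm unless marked otherwise. The letter $K$ denotes absolute constants that may change between occurrences, and $\tilde O$ hides a fixed power of $\log d$.

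## 2 System model

The Nyquist interval is the unit of time. The input $x(t)\in\mathbb C^d$ has spectrum in $[-1/2,1/2]$ and satisfies $|x(t)|^2\le d$ for all $t$. The output is

$$y(t)=\sqrt\rho\,x(t)+n(t), \tag{1}$$

where $n$ has independent white Gaussian components of unit spectral density. The capacity is

$$C_d(\rho)=\lim_{T\to\infty}T^{-1}\sup I\big(x;\,y|_{[0,T]}\big).$$

Under an average power limit it would be $C_a=d\log(1+\rho)$.

We also use the periodic blocks of [4], which model Cyclic Prefix assisted Frequency Domain Equalization (CP-FDE). A block is $x=(x^1,\dots,x^d)$ with $x^i\in\mathbb C^N$. Its waveform is

$$x^i(z)=N^{-1/2}\sum_{k=0}^{N-1}x^i_kz^k,\qquad |x(z)|^2\le d\quad\text{for }|z|=1. \tag{2}$$

Let $C_{d,N}$ be the capacity per block. In particular, $C_{d,1}$ is the capacity when only Nyquist samples are limited.

**Lemma 1.** *The limit defining $C_d$ exists, and $|C_d-C_{d,N}/N|\le Kd\rho N^{-1/3}$. The same holds for real low-pass signals and odd $N$.*

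The proof is in Appendix A.

## 3 Analysis

The estimates in Sections 3.1–3.4 assume that $d$ is large, $N\le d^7$ and $0<\rho\le d$. We write

$$M=2N-1,\quad \nu=N-1,\quad r=\frac{\rho}{1+\rho},\quad v=1-r,\quad s=1-r^2=v^2+2rv.$$

Thus $v\le s\le2v$ and $\Delta=-\log s-r^2$.

### 3.1 General analysis

Let $G$ and $Z$ be standard complex Gaussian blocks. Normalize the output to $Y=\sqrt rX+\sqrt vZ$, and put $D=D(Y\|G)$. Expanding $h(Y)-h(Y|X)$ gives

$$NC_a-I(X;Y)=D+rN\bar g,\qquad \bar g=E\oint\big(d-|X(z)|^2\big). \tag{3}$$

Let $\mathcal T$ be the real $M$-dimensional space of Hermitian Toeplitz matrices of size $N$. Its elements are $T_\phi=(\phi_{j-k})$, where $\phi$ is a real trigonometric polynomial of degree at most $\nu$. Let $\Pi_{\mathcal S}$ denote orthogonal projection onto a subspace $\mathcal S$. Define

$$q(x)=d^{-1/2}\,\Pi_{\mathcal T}\sum_i(x^ix^{i*}-I),\qquad \Gamma_x(T)=d^{-1}\sum_i\|Tx^i\|^2.$$

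The vector $q(x)$ describes the envelope. If $e(z)=|x(z)|^2-d$, then $q(x)=T_\phi$ with

$$\phi_k=\frac{Ne_k}{\sqrt d\,(N-|k|)},\qquad \|q(x)\|^2=\frac{N^2}{d}\sum_{|k|<N}\frac{|e_k|^2}{N-|k|}. \tag{4}$$

By Cauchy–Schwarz,

$$\|e\|_\infty\le\sqrt d\,\|q(x)\|. \tag{5}$$

For any orthonormal basis $(T_a)$ of $\mathcal T$,

$$\sum_aT_a^2\preceq R\,I,\qquad R=2(1+\log N). \tag{6}$$

Indeed, the sum does not depend on the basis, and the two natural basis elements on diagonals $\pm k$ contribute at most $2I/(N-k)$.

Talagrand's transportation inequality [13] provides a coupling with

$$E\|Y-G\|^2\le D. \tag{7}$$

For a subspace $\mathcal S\subset\mathcal T$, let $\operatorname{tr}_{\mathcal S}\Gamma_x$ be the trace of the quadratic form $\Gamma_x$ on $\mathcal S$. By (6), its square root is a seminorm in $x$, bounded by $\sqrt{R/d}\,\|x\|$. Hence

$$\Big|\sqrt{E\operatorname{tr}_{\mathcal S}\Gamma_Y}-\sqrt{\dim\mathcal S}\Big|\le\sqrt{RD/d}.$$

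Given $X$, the vector $q(Y)$ has mean $rq(X)$ and covariance $2rv\Gamma_X+v^2\mathrm{Id}$. Also $E\Gamma_Y=rE\Gamma_X+v\,\mathrm{Id}$. Whenever $D\le KMd^{1/10}$, it follows that

$$E\big\|\Pi_{\mathcal S}\big(q(Y)-rq(X)\big)\big\|^2=s\big[\dim\mathcal S+O(Md^{-2/5})\big]. \tag{8}$$

The next lemma replaces a local central limit theorem. In it, $r\in[0,1)$ is a free parameter, with $v$ and $s$ defined from it as above.

**Lemma 2.** *Let $d^{-1/2}\le\varepsilon\le1/2$. Let $\bar\xi$ and $\Sigma$ be random, with $\|\Sigma-vI\|_{\rm op}\le\varepsilon v$ and $E\|\bar\xi-\sqrt rG\|^2\le\varepsilon^2Nd$ in some coupling. Given them, let the $\xi^i\sim\mathcal{CN}(\bar\xi^i,\Sigma)$ be independent. For $\beta>0$, $a\in\mathcal T$ and $L=2+\log(1+\beta)$,*

$$E\log E\big[e^{-\beta\|q(\xi)-a\|^2/2}\,\big|\,\bar\xi,\Sigma\big]\le-\frac M2\log(1+\beta s)+KM\Big(L\sqrt R\,\varepsilon+\frac{L^2R}{d}\Big).$$

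**Proof.** Fix $\bar\xi$ and $\Sigma$. Let $\Phi\sim\mathcal N(0,\beta\,\mathrm{Id})$ on $\mathcal T$, and put $\chi_j(\Phi)=E\exp(\mathrm i\,\xi^{j*}\Phi\xi^j/\sqrt d)$. Take disjoint index sets $J_1,J_2$ of size $\lfloor d/2\rfloor$. By Fourier transformation, the inner expectation is at most

$$E_\Phi\prod_j|\chi_j|\le\frac12\sum_{J\in\{J_1,J_2\}}E_\Phi\prod_{j\in J}|\chi_j|^2.$$

We use the usual symmetrization of quadratic forms. For an independent copy $\xi'$, the vectors $u=(\xi+\xi')/2$ and $\xi-\xi'$ are independent. Integrating out the second gives

$$|\chi_j|^2=E\exp\big(-2u^{j*}\Phi\Sigma\Phi u^j/d\big).$$

Let $\sigma_1(x),\dots,\sigma_M(x)$ be the singular values of the real-linear map $T\mapsto\sqrt{2/d}\,(Tx^j)_{j\in J}$. Put $\tilde u=u/\sqrt{r+v/2}$ and $b=(1-\varepsilon)\beta s$. Integration over $\Phi$ yields

$$E_\Phi\prod_{j\in J}|\chi_j|^2\le E\prod_l\big(1+b\sigma_l(\tilde u)^2\big)^{-1/2}\le(1+b)^{-M/2}Ee^{L\Psi(\tilde u)},$$

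where $\Psi=\sum_l|1-\sigma_l|$. The last step holds factor by factor, treating $\sigma_l\ge1/2$ and $\sigma_l<1/2$ separately.

Singular values are 1-Lipschitz from the Hilbert–Schmidt norm to $\ell^2$. By (6), $\Psi$ is therefore $\sqrt{2MR/d}$-Lipschitz. At $x=G$, the Gram matrix of our map has mean $(2|J|/d)\mathrm{Id}$. The variances of its entries sum to at most

$$\frac2d\sum_{a,a'}\operatorname{tr}(T_a^2T_{a'}^2)\le\frac{2RM}d.$$

Since $|1-\sigma|\le|1-\sigma^2|$, we get $E\Psi(G)\le M\sqrt{3R/d}$.

Gaussian concentration gives $\log Ee^{L\Psi(\tilde u)}\le LE\Psi(\tilde u)+KL^2MR/d$. Now average over $\bar\xi$ and $\Sigma$. The hypotheses couple $\tilde u$ to a standard Gaussian block with mean square error at most $K\varepsilon^2Nd$. Thus $E\Psi(\tilde u)\le KM\sqrt R\,\varepsilon$.

Finally, both exponential moments are at least one, so the logarithm of their average is at most the sum of their logarithms. Also $\log(1+b)\ge\log(1+\beta s)-2\varepsilon$. ∎

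### 3.2 Sampled analysis at twice the Nyquist rate

**Proposition 1.** *If $|X(z)|^2\le d$ at the $M$-th roots of unity, then*

$$NC_a-I(X;Y)\ge M\big(\Delta/2-K\theta\big),\qquad \theta=\big((1+\rho)/d\big)^{1/4}.$$

**Proof.** Let $g^{(1)},\dots,g^{(M)}\ge0$ be the samples of $d-|X|^2$. Their average has expectation $\bar g$, so $\bar g\ge0$. By (3) we may assume $D\le M\Delta/2$. Then (8) applies.

Reveal a noisy description of the envelope, $U=rq(X)+Z'$, where $Z'\sim\mathcal N(0,\theta s\,\mathrm{Id})$ is independent. We have

$$D=E\,D(P_{Y|U}\|G)-I(U;Y)\ge E\,D(P_{Y|U}\|G)-I(U;X).$$

Apply the variational formula for relative entropy to $-\beta\|q-U\|^2/2$, with $\beta=r^2/s$. Bound its Gaussian exponential moment by Lemma 2, with that lemma's $r$ equal to zero. Using (8),

$$E\,D(P_{Y|U}\|G)\ge\frac M2\Big(\log\frac1s-r^2(1+\theta)\Big)-O(Md^{-2/5}). \tag{9}$$

It remains to bound $I(U;X)$. By (4), $U$ is equivalent to observing the samples $g^{(j)}$ in Gaussian noise. The noise variance in Fourier mode $k$ is at least $\lambda(1-|k|/N)$, where $\lambda=\theta sd/r^2$.

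Put $\tau^2=\theta\lambda$. Raising every smaller variance to $\tau^2$ reduces the information by at most the increase in noise entropy. This is at most $\sum_{j\ge1}\log^+(\theta N/j)\le\theta N$. Lowering the larger variances to $\tau^2$ can only increase the information.

For a nonnegative variable $W$ of mean $t$, observed in unit real Gaussian noise, the information is at most

$$H(\lfloor W\rfloor)+\tfrac12E(W-\lfloor W\rfloor)^2\le\log(1+t)+t\log(1+1/t)+\tfrac12\min\{t,1\}\le3\sqrt t.$$

Summing over the samples and using concavity gives

$$I(U;X)\le\theta N+3M\sqrt{\bar g/\tau}.$$

The power term in (3) pays for this. Since $N\ge M/2$ and $sd\ge\theta^{-4}$,

$$rN\bar g-3M\sqrt{\bar g/\tau}\ge-\frac{9M}{2r\tau}=-\frac{9M}{2\theta\sqrt{sd}}\ge-\frac92M\theta.$$

Together with (3) and (9), this proves the claim. ∎

### 3.3 The measure of signals with a given envelope

The identities (10)–(14) hold for every $N$. Let $p(z)=\sum_{k=0}^\nu p_kz^k\in\mathbb C^m$, where $m\ge2$, and let $g=|p|^2$ on the circle. Write $dp$ for Lebesgue measure on the coefficients, and $dg=dg_0\prod_{k\ge1}d^2g_k$.

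Every positive $g$ factors as

$$g(z)=\mathcal M(g)\prod_{j=1}^\nu|z-z_j|^2,\qquad |z_j|<1,\qquad \log\mathcal M(g)=\oint\log g.$$

For a polynomial $w$ of nominal degree $l$ and a given $\zeta$, put $w^\vee=\sum_kw_k\bar\zeta^{\,l-k}$. Let $dP$ be the uniform probability measure on rank-one orthogonal projections.

**Lemma 3.** *We have $dp=d\mu_g(p)\,dg$, where the measures $\mu_g$ on $\{|p|^2=g\}$ are unitarily invariant and weakly continuous in positive $g$. For $\nu=0$, $\mu_g$ is uniform with mass $\pi^mg^{m-1}/(m-1)!$. If $g=|z-\zeta|^2\tilde g$ with $|\zeta|<1$, then $\mu_g$ is the image of*

$$\frac{\pi^{m-1}}{(m-1)!}(1-|\zeta|^2)^{2m-3}\,|Pw^\vee|^{2(m-2)}\,dP\,d\mu_{\tilde g}(w) \tag{10}$$

*under*

$$p=\big((z-\zeta)P+(1-\bar\zeta z)P^\perp\big)w. \tag{11}$$

**Proof.** The case $\nu=0$ is integration in polar coordinates. In general, a zero $\zeta$ of $g$ satisfies $(p^\vee)^*p(\zeta)=0$. For almost every $p$, take $P$ to be the projection onto $p^\vee$. Then $Pp(\zeta)=0$ and $P^\perp p^\vee=0$. This gives (11), uniquely for the chosen zero.

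To compute the Jacobian, write $P=uu^*$ and $\delta P=au^*+ua^*$ with $a\perp u$. Polynomial division provides coordinates of unit Jacobian on the target space: the quotient $w$ and the remainders $u^*p(\zeta)$ and $P^\perp p^\vee$. Variations of $w$ leave the remainders zero. Variations of $\zeta$ and $P$ give

$$\overline{u^*\delta p(\zeta)}=-\overline{\delta\zeta}\,w(\zeta)^*u-(1-|\zeta|^2)\,w(\zeta)^*a,$$

$$P^\perp\delta p^\vee=-\overline{\delta\zeta}\,P^\perp w^\vee+(1-|\zeta|^2)(u^*w^\vee)\,a.$$

This map is complex-linear in $(\overline{\delta\zeta},a)$. By a Schur complement, its real Jacobian is

$$(1-|\zeta|^2)^{2m-2}\,|Pw^\vee|^{2(m-2)}\,|w(\zeta)^*w^\vee|^2.$$

The last factor is $|H(\zeta)|^2$, where $H(z)=z^{\nu-1}\tilde g(z)$.

The map $(\zeta,\tilde g)\mapsto g$ multiplies the polynomials $z-\zeta$, $1-\bar\zeta z$ and $H$. Its Jacobian is the product of their pairwise resultants, $(1-|\zeta|^2)|H(\zeta)|^2$. Divide the two Jacobians. Since projective space has volume $\pi^{m-1}/(m-1)!$, we obtain (10).

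The construction is continuous in $\mathcal M(g)$ and the ordered zeros. Different orderings agree almost everywhere, and hence everywhere. ∎

Define $F_m(g;\kappa)=\int|p_\nu|^{2\kappa}d\mu_g$. In (11),

$$|p_\nu|^2=\big(t+|\zeta|^2(1-t)\big)|w_{\nu-1}|^2,$$

where $t\sim\mathrm{Beta}(1,m-1)$ under $dP$. For $m=2$, $t$ is uniform, so for $\kappa>0$,

$$F_2(g;\kappa-1)=\pi^{N+1}\kappa^{-\nu}\omega_\kappa(g),\qquad \omega_\kappa(g)=\mathcal M(g)^\kappa\prod_j\big(1-|z_j|^{2\kappa}\big). \tag{12}$$

Setting $\omega_\kappa=0$ when $g$ is not positive extends it continuously.

For $g=1$, all zeros are zero and $w^\vee=w_{\nu-1}$. Each step of (10) then replaces $\kappa$ by $\kappa'=\kappa+m-2$ and contributes $\pi^{m-1}\Gamma(\kappa'+1)/\Gamma(\kappa'+m)$. The product telescopes to

$$F_m(1;\kappa)=\frac{\pi^{mN-\nu}\,\Gamma(\kappa+m)}{\Gamma(m)\,\Gamma\big(\kappa+N(m-2)+2\big)\prod_{k=1}^\nu\big(\kappa+k(m-2)+1\big)}, \tag{13}$$

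valid for $\kappa>1-m$.

Let $Q$ project onto the first two components of $p$, and let $b$ denote the others. For continuous $f$ and $\kappa\ge1$,

$$\int f(|Qp|^2)\,|Qp_\nu|^{2\kappa-2}d\mu_g=\int f(g-|b|^2)\,F_2(g-|b|^2;\kappa-1)\,db. \tag{14}$$

Fubini's theorem proves this for almost every $g$, and continuity extends it to every positive $g$. A continuous weight depending on $b$ may be inserted on both sides.

These formulas give the following lower bound, proved in Appendix B.

**Lemma 4.** *Let $\eta=\exp(-d^{1/10})$. On the ball $\|q\|\le\eta$, the density of $q(G)$ is at least $(2\pi)^{-M/2}\exp\big(-M\tilde O(d^{-1/10})\big)$.*

### 3.4 Signals that meet the upper bound

**Proposition 2.** *Some input satisfying (2) has $NC_a-I(X;Y)\le M\big(\Delta/2+\tilde O(d^{-1/10})\big)$.*

**Proof.** Put $\beta=\eta^{-4}$. Let $X$ have density

$$\Theta^{-1}e^{-\beta\|q\|^2/2}\,\mathbf 1\{\|q\|\le\eta\}$$

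relative to $G$. Since $M/\beta\ll\eta^2$, Lemma 4 gives

$$-\log\Theta\le\tfrac M2\log\beta+M\tilde O(d^{-1/10}). \tag{15}$$

In particular, $D\le D(X\|G)\le KMd^{1/10}$.

By (5), $|\bar g|\le\sqrt d\,\eta$ and $X/\sqrt{1+\eta}$ is admissible. The derivative of mutual information in $\rho$ is the minimum mean square error [14], which is at most $Nd/\rho$. The rescaling therefore costs at most $Nd\eta$. By (3), it suffices to bound $D$.

The density of $Y$ relative to $G$ is

$$\ell(y)=\Theta^{-1}E\big[e^{-\beta\|q(\xi)\|^2/2}\mathbf 1\{\|q(\xi)\|\le\eta\}\big],\qquad \xi=\sqrt r\,y+\sqrt vZ. \tag{16}$$

We bound it by exponential tilting.

*Choice of the tilt.* Put $\theta=d^{-1/10}$. Let $\mathcal S$ consist of the Toeplitz matrices supported on the diagonals $|k|\le(1-\theta)N$. Then $\dim\mathcal S\ge(1-2\theta)M$. Write $\Pi_{\mathcal S}q(Y)=\sqrt s\,T_\phi$.

At each point of the circle,

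$$|Y|^2-d=r(|X|^2-d)+2\sqrt{rv}\operatorname{Re}X^*Z+v(|Z|^2-d).$$

Apply Gaussian and chi-square tail bounds at $8N$ equally spaced points, followed by Bernstein's inequality for trigonometric polynomials. They give $\||Y|^2-d\|_\infty\le K\sqrt{sd}\log d$, except with probability smaller than every power of $d$.

The multiplier $N/(N-|k|)$ in (4) is monotone in $|k|$ and at most $1/\theta$ on $\mathcal S$. Summation by parts with Dirichlet kernels bounds its norm on $L^\infty$ by $K\theta^{-1}\log d$. Outside the same exceptional event, therefore,

$$\|\phi\|_\infty\le B:=K\theta^{-1}\log^2d.$$

Set $S=T_\phi$ when this bound holds, and $S=0$ otherwise. The fourth moment of $\|T_\phi\|$ is polynomial in $d$, so the exceptional event is negligible. By (8),

$$E\|S\|^2\ge M(1-K\theta). \tag{17}$$

Next we compare $\Gamma_Y(S)$ with $\|S\|^2$. Let $k_z$ be the unit vector with $x^i(z)=k_z^*x^i$. Since $T_\phi=N\oint\phi(z)k_zk_z^*$,

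$$\big|\Gamma_Y(S)-\|S\|^2\big|\le B^2N^2\oint\!\!\oint|k_z^*k_{z'}|\,\Big|\frac{Y(z)^*Y(z')}d-k_{z'}^*k_z\Big|.$$

The kernel $N|k_z^*k_{z'}|$ has mean at most $K\log d$ in each variable. With $G$ in place of $Y$, the last factor has mean square $1/d$. By (7) and Cauchy–Schwarz, replacing $G$ by $Y$ changes its weighted mean by at most $K\sqrt{D/(Nd)}$. Hence

$$E\big|\Gamma_Y(S)-\|S\|^2\big|\le M\tilde O(d^{-1/4}). \tag{18}$$

*The tilted bound.* Put $\psi=rS/\sqrt s$ and $A=v\psi/\sqrt d$. Then $\|A\|_{\rm op}\le\varepsilon_0:=B/\sqrt d$. In (16), bound the indicator by $\exp\big(\eta\|\psi\|-\langle\psi,q(\xi)\rangle\big)$. The term $\eta\|\psi\|$ is smaller than every power of $d$.

A Gaussian integration gives

$$\begin{aligned}\log Ee^{-\langle\psi,q(\xi)\rangle}&=-r\langle\psi,q(y)\rangle+d\operatorname{tr}\big(A-\log(I+A)\big)+\frac rv\sum_iy^{i*}A^2(I+A)^{-1}y^i\\&\le-r^2\|S\|^2+\frac{r^2}{(1-\varepsilon_0)s}\Big(\frac{v^2}2\|S\|^2+rv\,\Gamma_y(S)\Big).\end{aligned}$$

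By (17), (18) and $s=v^2+2rv$, its mean over $Y$ is at most $-Mr^2/2+KM\theta$.

Under the tilted law, the $\xi^i$ are independent, with means $\sqrt r(I+A)^{-1}Y^i$ and covariance $v(I+A)^{-1}$. By (7), Lemma 2 applies with $\varepsilon=K\varepsilon_0=\tilde O(d^{-2/5})$ and $L=O(d^{1/10})$. Combining it with (15),

$$D=E\log\ell(Y)\le\frac M2\Big(\log\frac\beta{1+\beta s}-r^2\Big)+M\tilde O(d^{-1/10}).$$

The bracket is at most $\Delta$. ∎

### 3.5 Refinement to unlimited duration

Put $\epsilon(d,\rho)=d^{-1/11}+(\rho/d)^{1/4}$. Propositions 1 and 2 prove the following theorem. Bounded values of $d$ are covered by increasing $K$.

**Theorem 1.** *For $d\ge1$, $N\le d^7$ and $0<\rho\le d$,*

$$\Big|C_{d,N}-Nd\log(1+\rho)+\frac{2N-1}2\,\Delta(\rho)\Big|\le KN\epsilon(d,\rho).$$

*The same estimate holds if the peak limit is imposed only at $2N-1$ equally spaced points of the block.*

Passing from blocks to the channel (1) gives the main result.

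**Theorem 2.** *For the channel (1):*

*(a) If $0<\rho\le d$, then*

$$C_d=d\log(1+\rho)-\Delta(\rho)+O\big(\epsilon(d,\rho)\big),$$

$$C_{d,1}=d\log(1+\rho)-\tfrac12\Delta(\rho)+O\big(\epsilon(d,\rho)\big).$$

*(b) For all $d\ge1$ and $\rho>0$,*

$$C_d=d\log(1+\rho)-\log\big(1+\min\{\rho,d\}\big)+O(1),$$

$$C_{d,1}=d\log(1+\rho)-\tfrac12\log\big(1+\min\{\rho,d\}\big)+O(1).$$

*All implied constants are absolute.*

**Proof.** For (a), use Theorem 1 with $N=1$ and with $N=d^7$. In the second case the error in Lemma 1 is at most $Kd^{-1/3}$.

Since $\Delta(\rho)=\log(1+\rho)+O(1)$, this also proves (b) for $\rho\le d$.

A linear estimator shows that every admissible block has minimum mean square error at most $Nd/(1+\rho)$. By [14], the penalty $NC_a-C_{d,N}$ is therefore nondecreasing in $\rho$. This gives the upper bounds on capacity for $\rho>d$.

For the lower bounds, Theorem 3 below gives $C_a-C_d\le1+\log(d+1)$. A uniform input on the ball, used in (19) with $N=1$, gives $C_a-C_{d,1}\le\log(d!\,e^d/d^d)=\frac12\log d+O(1)$. ∎

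## 4 Band pass signals with any number of channels

The entropy power inequality gives, for any block input with a density,

$$I(X;Y)\ge Nd\log\Big(1+\rho\,\frac{e^{h(X)/(Nd)}}{\pi e}\Big). \tag{19}$$

The input in [4] is uniform on the admissible body. We use a weighted input whose normalizing constant is explicit.

Apply (14) with $m=d+2$, $g=1$ and $f=1$. By unitary invariance, $|Qp_\nu|^2/|p_\nu|^2$ has law $\mathrm{Beta}(2,d)$ and is independent of $|p_\nu|$. Equations (12) and (13) then give, for $\kappa\ge1$,

$$V(\kappa):=\int_{\|b\|_\infty\le1}\omega_\kappa(1-|b|^2)\,db=\frac{\pi^{Nd}\kappa^\nu}{\prod_{j=1}^{Nd}(\kappa+j)\prod_{k=1}^\nu(\kappa+kd)}. \tag{20}$$

**Theorem 3.** *For every $d\ge1$ and $\rho>0$,*

$$C_d\ge d\log(1+\gamma_d\rho),\qquad \gamma_d=\frac d{(d+1)^{1+1/d}}.$$

*In particular $\gamma_1=1/4$, which proves Conjecture 2 of [4].*

**Proof.** Let $b$ have density $\omega_\kappa(1-|b|^2)/V(\kappa)$. The block with coefficients $X=\sqrt{Nd}\,b$ is admissible.

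Each term $\log(1-|z_j|^{2\kappa})$ is nonpositive and nondecreasing in $\kappa$. Thus $\log\omega_\kappa\le\kappa\,\partial_\kappa\log\omega_\kappa$, and

$$h(b)\ge\log V(\kappa)-\kappa\,\partial_\kappa\log V(\kappa).$$

Take $\kappa=cNd$ and let $N\to\infty$. The products in (20) produce Riemann sums for

$$\int_0^1\Big(\log(c+x)-\frac c{c+x}\Big)dx=\log(1+c)-1.$$

Consequently,

$$\liminf_{N\to\infty}\frac{h(X)}N\ge d\log(\pi e)+\log\frac c{(1+c)^{d+1}}.$$

Choose $c=1/d$, and apply (19) and Lemma 1. ∎

## 5 Low pass signals

Now let the input be real and scalar, with $|x(t)|\le1$ and peak SNR $\rho$.

**Theorem 4.** *For every $\rho>0$, the low-pass capacity is at least $\frac12\log(1+0.152\,\rho)$ nats per Nyquist interval. This proves Conjecture 1 of [4].*

**Proof.** Take $m=4$ and weight $\mu_1$ by $|Qp_\nu|^{2\kappa-2}|Q^\perp p_\nu|^{2\kappa-2}$. By (14), $g=|Qp|^2$ then has density $\omega_\kappa(g)\omega_\kappa(1-g)/V_{\mathbb R}$. Using (12), (13) and the $\mathrm{Beta}(2,2)$ law of $|Qu|^2$ for a uniform unit vector $u$,

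$$V_{\mathbb R}=\frac{\pi^\nu\kappa^{2\nu}\,\Gamma(\kappa+1)^2}{\Gamma(2\kappa+2N)\prod_{k=1}^\nu(2\kappa+2k-1)}.$$

Transmit $f=2g-1$. The map from $g$ to the $M$ Nyquist samples of $f$ has Jacobian $M^{M/2}2^{\nu+M}$. Also,

$$\log\big(\omega_\kappa(g)\omega_\kappa(1-g)\big)\le\kappa\oint\log\frac{1-f^2}4.$$

Set $\kappa=c\nu$. By Stirling's formula and rotation invariance, the lower limit $\gamma$ of the entropy power of the samples satisfies

$$\log\gamma\ge2\log c-1-3\int_0^1\log(c+x)\,dx+c\liminf E\big[-\log(1-f(1)^2)\big]. \tag{21}$$

We bound the last term through two moments. In the recursion (11) for $\mu_1$, write $P_k=u_ku_k^*$ and let $u_0$ be the initial vector. Then $p(1)=u_0$, and

$$|p_\nu|^2=\prod_kt_k,\qquad t_k=|u_k^*u_{k-1}|^2.$$

By (10), the lines spanned by $u_\nu,u_{\nu-1},\dots,u_0$ form a Markov chain under the weighted law. It starts with $|Qu_\nu|^2\sim\mathrm{Beta}(\kappa+1,\kappa+1)$, which tends to $1/2$. Its transition densities are proportional to $t^a$, with $a=2\kappa-2+2j$ for $j=1,\dots,\nu$.

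Each transition is unitarily invariant. It acts on the degree-$l$ harmonics of the projective space of $\mathbb C^4$ by the scalar

$$\frac{\int_0^1t^a(1-t)^2P_l^{(2,0)}(2t-1)\,dt}{P_l^{(2,0)}(1)\int_0^1t^a(1-t)^2dt}=\prod_{i=0}^{l-1}\frac{a-i}{a+4+i}.$$

Here $P_l^{(2,0)}$ is the zonal Jacobi polynomial, and the evaluation follows from Rodrigues' formula. The product over all transitions tends to $\alpha^{l(l+3)/2}$, where $\alpha=c/(1+c)$.

For uniform $u$, the variable $f=2|Qu|^2-1$ has density $\frac34(1-f^2)$. The harmonics depending only on $f$ are its orthogonal polynomials. Those of degrees two and four are $f^2-\frac15$ and $f^4-\frac23f^2+\frac1{21}$. Therefore

$$Ef(1)^2\to m_2=\frac{1-\alpha^5}5,\qquad Ef(1)^4\to m_4=\frac23m_2-\frac{1-\alpha^{14}}{21}.$$

Choose $c=3/2$. Then $m_2=0.184448$ and $m_4=0.075383\ldots$ The function $-\log(1-y)/y$ is convex. Jensen's inequality with weight $y=f(1)^2$ gives

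$$\liminf E\big[-\log(1-f(1)^2)\big]\ge-\frac{m_2^2}{m_4}\log\Big(1-\frac{m_4}{m_2}\Big)>0.237.$$

The integral in (21) is less than $0.68253$. Thus $\log\gamma>-1.882$, so $\gamma>0.152$. The real entropy power inequality and Lemma 1 finish the proof. ∎

## 6 Conclusions

For many identical channels sharing a peak limit, the continuous-time constraint acts as two constraints per Nyquist interval. When $\rho=o(d)$, each costs $\Delta(\rho)/2+o(1)$ nats. For $\rho\ge d$, the Nyquist-sample bound exceeds the capacity by $\frac12\log d+O(1)$. Table 1 collects the results.

**Table 1.** Power efficiency $\gamma$ and capacity penalty.

| Quantity | [2], [3] | Conjectured in [4] | This work |
|---|---|---|---|
| Low-pass lower bound on $\gamma$ | 0.0447 | 0.15 | 0.152 |
| Band-pass lower bound on $\gamma$ | 0.0284 | 0.245 | 1/4 |
| Lower bound on $\gamma$, $d$ channels | | | $d/(d+1)^{1+1/d}$ |
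| $C_a-C_d$, for $d\to\infty$, $\rho=o(d)$ | | | $\Delta(\rho)+o(1)$ |
| $C_a-C_d$, for all $d,\rho$ | | | $\log(1+\min\{\rho,d\})+O(1)$ |

Future work: We have not determined the capacity for any fixed $d$. The scalar bounds remain below the Monte Carlo estimates $0.18$ and $0.285$ of [4]. The constants in Theorem 2 were not evaluated, and its error exponents were not optimized. Unequal channel gains and the constant term when $\rho$ is comparable to $d$ are also open.

## Appendix A. From blocks to band-limited signals

We prove Lemma 1. All information rates lie in $[0,d\rho]$, so we may assume that $N$ is large.

We use two facts. First, for white noise, the information carried by a union of disjoint intervals is at most the sum over the intervals. Second, let $U_\theta=(1-\theta)U+\theta U'$ be observed in unit noise. The derivative of the mutual information in $\theta$ is [15]

$$2\operatorname{Re}E\big\langle U_\theta-E[U_\theta|y],\,U'-U\big\rangle.$$

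Hence, if $\|U\|,\|U'\|\le A$ and $\|U-U'\|\le\tau A$, the two mutual informations differ by at most $2\tau A^2$. This extends to $L^2$ signals by finite-dimensional projection.

Put $\varepsilon=N^{-1/3}$ and $b=N^{2/3}$. Fix a Schwartz probability density $F$ with spectrum in $[-1,1]$. For $J=[0,\ell]$, let $\chi$ be the convolution of $\mathbf 1_{[-b,\ell+b]}$ with $\varepsilon F(\varepsilon\,\cdot)$. This window is nonnegative and has spectrum in $[-\varepsilon,\varepsilon]$. Its translates by multiples of $\ell+2b$ sum to one, and $1-\chi\le K/N$ on $J$.

For the upper bound, choose $\ell+2b=(N-1)/(1+2\varepsilon)$. Periodize $\chi x$ with this period. The result obeys the peak limit, has at most $N$ consecutive harmonics, and differs from $x$ on $J$ by at most $K\sqrt d/N$. Its period is at most $N$, so $I(x;y|_J)\le C_{d,N}+Kd\rho$. Now divide $[0,T]$ into intervals of length $\ell$.

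For the lower bound, take independent optimal blocks. Center their spectra and stretch their periods to $\ell=N/(1-2\varepsilon)$. Multiply them by successive translates of $\chi$ and add. The sum is admissible. On each translate of $J$ it is within $K\sqrt d/N$ of the corresponding block. Its information rate is therefore at least $(C_{d,N}-Kd\rho)/(\ell+2b)$.

In both cases, $\ell$ and $\ell+2b$ equal $N(1+O(N^{-1/3}))$. This proves the estimate for the upper and lower limits in $T$. Letting $N\to\infty$ shows that they agree. The windows are real, so the proof also applies to real signals. ∎

## Appendix B. The density near a constant envelope

We prove Lemma 4. Write $F_m(g)=F_m(g;0)$ and $n=Nd$.

*The value at zero.* The density of $|G(z)|^2/d$ at $1+e$ is

$$(n/\pi)^n\exp\big(-n(1+e_0)\big)\,F_d(1+e).$$

By (4), $dg=(N^2d)^{-M/2}\sqrt N\,2^{-\nu}\nu!\,dq$. Equation (13) and Stirling's formula show that the density of $q(G)$ at zero equals

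$$(2\pi)^{-\nu}\,\frac{\sqrt n\,n^{n-M}\exp(-n)}{(n-M)!}\prod_{k=1}^\nu\frac{kd}{k(d-2)+1}=(2\pi)^{-M/2}\exp\big(O(M/d)\big).$$

By (5), $\|q\|\le\eta$ implies $\|e\|_\infty\le\eta$. It remains to prove, for such $e$, that

$$\log\big(F_d(1+e)/F_d(1)\big)\ge-KNd^{-1/10}\log d. \tag{22}$$

This is immediate for $N=1$. Otherwise, let $p$ have law $\mu_1/F_d(1)$ and put $g=|Qp|^2$. By (14),

$$F_d(1+e)/F_d(1)\ge E\big[\omega_1(g+e)/\omega_1(g)\big]. \tag{23}$$

*Typical envelopes.* For unit vectors $a,b$ and a uniformly random rank-two projection $Q'$,

$$\Pr\big(|b^*Q'a|<t\big)\le Kd\sqrt t. \tag{24}$$

To see this, decompose $b$ along $a$ and its orthogonal complement. Then

$$b^*Q'a=c_1\lambda+c_2\sqrt{\lambda(1-\lambda)}\,w,\qquad |c_1|^2+|c_2|^2=1,$$

where $\lambda\sim\mathrm{Beta}(2,d-2)$ and $w$ is an independent coordinate of a uniform unit vector in $\mathbb C^{d-1}$. Except with probability $Kd\sqrt t$, one summand has modulus at least $\sqrt{t/2}$. Averaging over the uniform phase of $w$ proves (24).

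For $\zeta\ne0$ we have $p(1/\bar\zeta)^*p(\zeta)=1$ and $g(\zeta)=p(1/\bar\zeta)^*Qp(\zeta)$. The product of the two norms is thus at least one. Unitary invariance and (24) give

$$E\log\big(1+t/|g(\zeta)|\big)\le Kd\,t^{1/4}. \tag{25}$$

Next, (13) gives $E|p_\nu|^{-2}\le N^2$, and reversal of the coefficients gives the same for $p_0$. Since $g_\nu=p_0^*Qp_\nu$, (24) shows that $|g_\nu|\ge d^{-K}$ with probability $1-O(1/d)$.

On the circle, $g(z)\sim\mathrm{Beta}(2,d-2)$, and $g$ is $\nu$-Lipschitz in the angle. A union bound over a net gives $\Pr(\min g<t)\le KNd^2t$. Hence $\min g\ge d^{-K}$ with probability $1-O(1/d)$.

*Stability of $\omega_1$.* Put $m_g(\tau)=\oint\log|g(z\exp\tau)|$. By Jensen's formula,

$$m_g(\tau)=m_g(0)+\sum_j(\tau+\log|z_j|)_+,\qquad\tau\ge0.$$

Integrating against $1/\sinh^2\tau$ gives

$$\log\omega_1(g)=m_g(0)-\int_0^\infty\frac{m_g(\tau)-m_g(0)}{\sinh^2\tau}\,d\tau. \tag{26}$$

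Work on the two typical events above. Then $|m_{g+e}(0)-m_g(0)|\le d^K\eta$. Split the integral at $\tau_0=d^{-K'}$, with $K'$ sufficiently large, and at $\tau_1=d^{1/10}/(2N)$.

1. Neither $g$ nor $g+e$ has a zero with $|\log|z||\le\tau_0$. Both integrands therefore vanish for $\tau\le\tau_0$.
2. For $\tau_0<\tau\le\tau_1$, the maximum principle gives $|e(z\exp\tau)|\le\eta\exp(\nu\tau)\le\sqrt\eta$. By (25), the increase of the integral over this range is bounded by a nonnegative variable of mean at most $d^K\eta^{1/8}$. It is thus at most $1/d$ with probability $1-O(1/d)$.
3. For $\tau>\tau_1$, we have $m_{g+e}(\tau)\le\nu\tau+\log2$ and $m_g(\tau)\ge\nu\tau+\log|g_\nu|$. The increase over this range is at most $K\log d/\tau_1$.

Consequently, with probability $1-O(1/d)$,

$$\log\omega_1(g+e)\ge\log\omega_1(g)-KNd^{-1/10}\log d.$$

Substitution in (23) proves (22). ∎
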